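\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{\indent Theorem}
\newtheorem{lemma}[theorem]{\indent Lemma}
\newtheorem{remark}{\indent Remark}

\title{\LARGE \bf A Direct Proof of the Measurement Period Bounds in
Sliding Mode Control of Two-Level Quantum Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the two theorems of Dong and
Petersen on the measurement period in sliding mode control of a
two-level quantum system. The system is closed, has unit energy gap,
starts in an eigenstate, and is subject to a measurable transverse
uncertainty of amplitude at most $\epsilon$. Its probability of
failure is at most $\sin^{2}(\epsilon t/2)$ for
$0\leq t\leq\pi/\epsilon$. If the uncertainty acts only along the
$x$-axis or only along the $y$-axis, the probability is at most
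$(\epsilon/\omega)^{2}\sin^{2}(\omega t/2)$ for
$0\leq t\leq\pi/\omega$, where $\omega=\sqrt{1+\epsilon^{2}}$. Both
bounds are attained. The first follows from the classical differential
inequality of Mandelstam and Tamm. We show that the second follows
from the same inequality, applied to a planar projection of an
auxiliary trajectory. No optimal control theory is used.
\end{abstract}

\section{INTRODUCTION}\label{Sec1}

Keeping a quantum system near a prescribed state when its Hamiltonian
is imperfectly known is a basic task of quantum control
\cite{survey}. Dong and Petersen \cite{DP2009}, \cite{DP2012}
approached it through sliding mode design. In their scheme the system
is steered towards an eigenstate and is then measured periodically.
The period should be long, since measurements are costly, but no
admissible uncertainty may raise the probability of failure above a
given level within one period. The main results of \cite{DP2012} are
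two such periods: $T^{(1)}$ for a general transverse uncertainty
(Theorem 1), and $T^{(2)}$ for an uncertainty along one axis and a
sufficiently small allowed probability of failure (Theorem 2). The
inequality behind $T^{(2)}$ appears already in
\cite[Theorem 1]{DP2009}. The scheme was later extended to an
uncertain free Hamiltonian \cite{notes} and to open systems
\cite{sampled}.

In \cite{DP2012}, the worst single-axis uncertainty is sought with
Pontryagin's minimum principle. The state and costate equations are
solved, the sign of the switching function is examined, and singular
intervals are excluded. Theorem 1 is then derived from this analysis,
two comparison lemmas and several Taylor expansions. The closest
related work also belongs to optimal control. Boscain and Mason
\cite{BM} studied the time-optimal synthesis of the same single-axis
system, and further analyses of optimal bounded controls are given in
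\cite{ZS} and \cite{Lin}.

A more elementary tool is the quantum speed limit of Mandelstam and
Tamm \cite{MT}, which Pfeifer \cite{Pfeifer} developed for
time-dependent Hamiltonians (see \cite{DC} for a review). This
standard argument gives Theorem 1 in a few lines, and we claim no
novelty for that step. The difficulty lies in Theorem 2. Its gain over
Theorem 1 comes from the free Hamiltonian, which drops out of the
standard estimate.

In this paper, we show that the same scalar inequality also gives
Theorem 2 on its whole range. We write the square root of the
probability of failure as half the change in height of an auxiliary
Bloch trajectory. We then project this trajectory onto the
$(x,z)$-plane and cut it where the projection meets the unit circle.
On each piece, the triangle inequality produces a function to which
the scalar inequality applies. Every measurable uncertainty is
estimated directly, so there is no need to show that a worst case
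exists, to solve for extremals, or to discuss switchings and singular
arcs. We are not aware of an earlier proof of Theorem 2 of this kind.
The proofs use only elementary analysis and rely on none of the cited
results.

The rest of the paper is arranged as follows. Section \ref{Sec2}
describes the model and the problem. Section \ref{Sec3} states the two
theorems and illustrates their sharpness. Section \ref{Sec4} contains
the proofs, and Section \ref{Sec5} concludes.

\section{Model and problem formulation}\label{Sec2}

We first write down the dynamics between two measurements and then
specify the quantity to be bounded.

\subsection{Quantum Control Model}

Let $\hbar=1$ and $I_{k}=\frac{1}{2}\sigma_{k}$ ($k=x,y,z$), where
$\sigma_{k}$ are the Pauli matrices. Let $|0\rangle$ and $|1\rangle$
be the eigenstates of $\sigma_{z}$ with eigenvalues $1$ and $-1$.
Between measurements the state obeys
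\begin{equation}\label{schrodinger}
i|\dot{\psi}(t)\rangle=H(t)|\psi(t)\rangle,\qquad
H(t)=I_{z}+\epsilon_{x}(t)I_{x}+\epsilon_{y}(t)I_{y},
\end{equation}
where the uncertainties $\epsilon_{x}$ and $\epsilon_{y}$ are real,
bounded and measurable. The Bloch vector $\mathbf{r}=(x,y,z)$, with
components $\langle\psi|\sigma_{k}|\psi\rangle$, is a unit vector
satisfying
\begin{equation}\label{bloch}
\dot{x}=-y+\epsilon_{y}z,\qquad
\dot{y}=x-\epsilon_{x}z,\qquad
\dot{z}=\epsilon_{x}y-\epsilon_{y}x .
\end{equation}
Solutions are Lipschitz, and all relations involving derivatives are
understood almost everywhere. The coefficient matrix of (\ref{bloch})
is skew-symmetric, so its transition matrices are orthogonal. We write
$\|\cdot\|$ for the Euclidean norm.

\subsection{Problem Formulation}

The sliding mode is $|0\rangle$. For $0<p_{0}<1$, the sliding mode
domain is
$\mathcal{D}=\{|\psi\rangle:|\langle 0|\psi\rangle|^{2}\geq 1-p_{0}\}$.
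Suppose that $|\psi(0)\rangle=|0\rangle$, which corresponds to the
Bloch vector $\mathbf{e}=(0,0,1)$. If $R(t)$ is the transition matrix
of (\ref{bloch}) from time $0$ to time $t$, a measurement of
$\sigma_{z}$ at time $t$ fails with probability
\begin{equation}\label{failure}
p(t)=|\langle 1|\psi(t)\rangle|^{2}
=\frac{1-\mathbf{e}\cdot R(t)\mathbf{e}}{2}.
\end{equation}
Thus $|\psi(t)\rangle\in\mathcal{D}$ exactly when $p(t)\leq p_{0}$.
The problem is to determine how long this is guaranteed by a bound
$\epsilon>0$ on the uncertainty. Throughout, we put
\begin{equation}
\omega=\sqrt{1+\epsilon^{2}},\qquad \kappa=\epsilon/\omega .
\end{equation}

\section{The measurement periods}\label{Sec3}

\subsection{Main Results}

The following are Theorems 1 and 2 of \cite{DP2012}, each stated
together with the estimate that implies it.

\begin{theorem}\label{thm1}
Let $|\psi(0)\rangle=|0\rangle$ and
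$\sqrt{\epsilon_{x}^{2}(t)+\epsilon_{y}^{2}(t)}\leq\epsilon$ in
(\ref{schrodinger}). Then
\begin{equation}\label{bound1}
p(t)\leq\sin^{2}\frac{\epsilon t}{2}
\qquad\text{for } 0\leq t\leq\frac{\pi}{\epsilon}.
\end{equation}
In particular, for $0<p_{0}<1$, we have $p(t)\leq p_{0}$ and
$|\psi(t)\rangle\in\mathcal{D}$ whenever
\begin{equation}\label{period1}
0\leq t\leq T^{(1)}=\frac{\arccos(1-2p_{0})}{\epsilon}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm2}
Let $|\psi(0)\rangle=|0\rangle$ and $H(t)=I_{z}+v(t)I_{\zeta}$, where
$\zeta\in\{x,y\}$ is fixed and $v$ is measurable with
$|v(t)|\leq\epsilon$. Then
\begin{equation}\label{bound2}
p(t)\leq\kappa^{2}\sin^{2}\frac{\omega t}{2}
\qquad\text{for } 0\leq t\leq\frac{\pi}{\omega}.
\end{equation}
In particular, for
$0<p_{0}\leq\frac{\epsilon^{2}}{1+\epsilon^{2}}$, we have
$p(t)\leq p_{0}$ and $|\psi(t)\rangle\in\mathcal{D}$ whenever
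\begin{equation}\label{period2}
0\leq t\leq T^{(2)}
=\frac{\arccos[1-2(1+\frac{1}{\epsilon^{2}})p_{0}]}
{\sqrt{1+\epsilon^{2}}}.
\end{equation}
\end{theorem}

The right-hand sides of (\ref{bound1}) and (\ref{bound2}) increase on
the stated intervals and reach the value $p_{0}$ there at $T^{(1)}$
and $T^{(2)}$, respectively. Hence only (\ref{bound1}) and
(\ref{bound2}) need to be proved. This is done in Section \ref{Sec4}.

\subsection{Illustrative Examples}

Two familiar Rabi solutions, which can be checked by substitution in
(\ref{bloch}), show that the bounds are attained. The resonant
uncertainty
$(\epsilon_{x},\epsilon_{y})=(\epsilon\cos t,\epsilon\sin t)$ gives
\begin{equation}\label{ex1}
\mathbf{r}(t)=(\sin\epsilon t\,\sin t,\ -\sin\epsilon t\,\cos t,\
\cos\epsilon t)
\end{equation}
and equality in (\ref{bound1}). The constant uncertainty
$(\epsilon_{x},\epsilon_{y})=(\epsilon,0)$ gives
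\begin{equation}\label{ex2}
\mathbf{r}(t)=\Big(\frac{\kappa}{\omega}(1-\cos\omega t),\
-\kappa\sin\omega t,\ 1-\kappa^{2}(1-\cos\omega t)\Big)
\end{equation}
and equality in (\ref{bound2}).

\begin{remark}
The inequality $T^{(2)}\geq T^{(1)}$ for $0<p_{0}\leq\kappa^{2}$,
which is the subject of the appendix of \cite{DP2012}, needs no
separate calculation. Applying (\ref{bound1}) to (\ref{ex2}) at
$T^{(2)}<\pi/\epsilon$ gives
$\sin^{2}(\epsilon T^{(2)}/2)\geq p_{0}=\sin^{2}(\epsilon T^{(1)}/2)$.
\end{remark}

\begin{remark}
Neither of the intervals (\ref{period1}) and (\ref{period2}) can be
enlarged. The solution (\ref{ex1}) leaves $\mathcal{D}$ immediately
after $T^{(1)}$. If $p_{0}<\kappa^{2}$, then (\ref{ex2}) does so after
$T^{(2)}$. If $p_{0}=\kappa^{2}$, follow (\ref{ex2}) until
$T^{(2)}=\pi/\omega$, where $x>0$ and $y=0$, and continue with
$v=-\delta$ for a small $\delta>0$. The right derivatives there are
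$\dot{z}=0$ and $\ddot{z}=-\delta(x+\delta z)<0$, so the state again
leaves $\mathcal{D}$ at once.
\end{remark}

\section{Proof of Theorems}\label{Sec4}

The proof of Theorem \ref{thm2} has three steps: (I) integrate a
scalar differential inequality; (II) use it to bound the change in $z$
along any unit trajectory while $y$ keeps its sign; (III) choose a
trajectory whose change in $z$ is $2\sqrt{p}$ and add up the pieces.
Theorem \ref{thm1} needs only step (I) and is proved afterwards.

\subsection{Proof of Theorem \ref{thm2}}

The first lemma is the integration step of the Mandelstam--Tamm
argument \cite{MT}, \cite{Pfeifer}.

\begin{lemma}\label{scalar}
Let $k>0$ and $0<b-a\leq\pi/k$. Let $f:[a,b]\rightarrow[-1,1]$ be
Lipschitz with $|\dot{f}|\leq k\sqrt{1-f^{2}}$. Then
\begin{equation}
|f(b)-f(a)|\leq 2\sin\frac{k(b-a)}{2}.
\end{equation}
If $f(a)=1$ or $f(b)=1$, the same holds with $\sin^{2}$ in place of
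$\sin$.
\end{lemma}

\begin{IEEEproof}
For $0<\lambda<1$, the function $\arccos(\lambda f)$ is Lipschitz, and
its derivative has modulus
$\lambda|\dot{f}|/\sqrt{1-\lambda^{2}f^{2}}\leq k$. Integrating and
letting $\lambda\rightarrow 1$, we find that $\alpha=\arccos f(a)$ and
$\beta=\arccos f(b)$ satisfy $|\alpha-\beta|\leq k(b-a)\leq\pi$. Now
$$
|f(b)-f(a)|=2\sin\frac{\alpha+\beta}{2}\,\sin\frac{|\alpha-\beta|}{2}.
$$
The first sine is at most $1$, and it equals the second if $\alpha=0$
or $\beta=0$.
\end{IEEEproof}

The change of coordinates $(x,y,z)\mapsto(y,-x,z)$ turns the case
$\zeta=y$ into the case $\zeta=x$. We may therefore take (\ref{bloch})
in the form
\begin{equation}\label{single}
\dot{x}=-y,\qquad \dot{y}=x-vz,\qquad \dot{z}=vy,\qquad
|v|\leq\epsilon .
\end{equation}

\begin{lemma}\label{piece}
Let $(x,y,z)$ be any solution of (\ref{single}) of unit norm. Suppose
that $0<b-a\leq\pi/\omega$ and that $y$ has no zero in $(a,b)$. Then
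\begin{equation}
|z(b)-z(a)|\leq 2\kappa\sin\frac{\omega(b-a)}{2}.
\end{equation}
If $y(a)=0$ or $y(b)=0$, the same holds with $\sin^{2}$ in place of
$\sin$.
\end{lemma}

\begin{IEEEproof}
Put $\mathbf{q}=(x,z)$, and let $\Delta$ denote the increment from $a$
to $b$. Since $y$ keeps its sign,
$|\Delta z|\leq\epsilon\int_{a}^{b}|y|\,dt=\epsilon|\Delta x|$. Hence
$(1+\epsilon^{2})(\Delta z)^{2}\leq
\epsilon^{2}\|\Delta\mathbf{q}\|^{2}$; that is,
\begin{equation}\label{slope}
|\Delta z|\leq\kappa\|\Delta\mathbf{q}\| .
\end{equation}
Take an endpoint $c\in\{a,b\}$, with $y(c)=0$ if there is such an
endpoint, and define the Lipschitz function
\begin{equation}
f(t)=\|\mathbf{q}(c)\|-\|\mathbf{q}(t)-\mathbf{q}(c)\| .
\end{equation}
The triangle inequality gives $|f|\leq\|\mathbf{q}\|\leq 1$ and
$|\dot{f}|\leq\|\dot{\mathbf{q}}\|$. Therefore
$$
|\dot{f}|\leq\sqrt{1+v^{2}}\,|y|
\leq\omega\sqrt{1-\|\mathbf{q}\|^{2}}\leq\omega\sqrt{1-f^{2}} .
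$$
Also $|\Delta f|=\|\Delta\mathbf{q}\|$, and $f(c)=1$ if $y(c)=0$. Both
assertions now follow from (\ref{slope}) and Lemma \ref{scalar} with
$k=\omega$.
\end{IEEEproof}

We can now complete the proof of Theorem \ref{thm2}.

\begin{IEEEproof}
Fix $T\in[0,\pi/\omega]$. We may assume that $p(T)>0$, so that $T>0$.
Let $\mathbf{d}=R(T)^{\top}\mathbf{e}-\mathbf{e}$. By orthogonality
and (\ref{failure}),
$\|\mathbf{d}\|^{2}=2-2\,\mathbf{e}\cdot R(T)\mathbf{e}=4p(T)$. Let
$\mathbf{r}=(x,y,z)$ be the auxiliary solution of (\ref{single}) with
the same $v$ and with $\mathbf{r}(0)=\mathbf{d}/\|\mathbf{d}\|$. Then
\begin{equation}\label{dual}
z(T)-z(0)=\mathbf{e}\cdot R(T)\mathbf{r}(0)
-\mathbf{e}\cdot\mathbf{r}(0)
=\mathbf{d}\cdot\mathbf{r}(0)=2\sqrt{p(T)} .
\end{equation}
It remains to show that $z(T)-z(0)\leq 2\kappa\sin(\omega T/2)$. If
$y$ has no zero in $(0,T)$, this is the first assertion of Lemma
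\ref{piece}.

Otherwise, let $(a_{j},b_{j})$ be the components, at most countably
many, of the open set $\{t\in(0,T):y(t)\neq 0\}$. None of them is all
of $(0,T)$, so each has an endpoint at which $y=0$. Outside them
$\dot{z}=vy=0$. Integrating $\dot{z}$ and using the second assertion
of Lemma \ref{piece}, we obtain
\begin{equation}\label{sum}
z(T)-z(0)\leq 2\kappa\sum_{j}\sin^{2}\frac{\omega(b_{j}-a_{j})}{2}
\leq 2\kappa\sin^{2}\frac{\omega T}{2}
\leq 2\kappa\sin\frac{\omega T}{2}.
\end{equation}
The middle inequality holds for every finite partial sum, and hence
for the series, because $\sum_{j}(b_{j}-a_{j})\leq T\leq\pi/\omega$
and
$$
\sin^{2}(\alpha+\beta)-\sin^{2}\alpha-\sin^{2}\beta
=2\sin\alpha\,\sin\beta\,\cos(\alpha+\beta)\geq 0
$$
for $\alpha,\beta\geq 0$ with $\alpha+\beta\leq\pi/2$. This proves
(\ref{bound2}).
\end{IEEEproof}

\begin{remark}
Equation (\ref{dual}) is the usual duality between a norm and linear
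functionals, and it is what makes the estimate sharp. Applied to the
physical trajectory from $\mathbf{e}$, Lemma \ref{piece} would give
(\ref{bound2}) only with $\kappa$ in place of $\kappa^{2}$. For
$v\equiv\epsilon$, the auxiliary trajectory is the great circle
$(-\omega^{-1}\sin\tau,\ \cos\tau,\ \kappa\sin\tau)$ with
$\tau=\omega(t-T/2)$. Its projection runs along a diameter of the unit
disc, and the first assertion of Lemma \ref{piece} is an equality on
$[0,T]$.
\end{remark}

\subsection{Proof of Theorem \ref{thm1}}

\begin{IEEEproof}
Let $(x,y,z)$ be the solution of (\ref{bloch}) starting at
$\mathbf{e}$. By the Cauchy--Schwarz inequality,
$$
|\dot{z}|=|\epsilon_{x}y-\epsilon_{y}x|
\leq\epsilon\sqrt{x^{2}+y^{2}}=\epsilon\sqrt{1-z^{2}} .
$$
Since $z(0)=1$, Lemma \ref{scalar} with $f=z$ and $k=\epsilon$ gives
$2p(t)=1-z(t)\leq 2\sin^{2}(\epsilon t/2)$ for
$0<t\leq\pi/\epsilon$. As $p(0)=0$, this proves (\ref{bound1}).
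\end{IEEEproof}

\section{CONCLUSIONS}\label{Sec5}

Both measurement periods of Dong and Petersen follow, under their
original hypotheses and for all measurable uncertainties, from the
inequality $|\dot{f}|\leq k\sqrt{1-f^{2}}$. For $T^{(1)}$, the
function $f$ is the height of the Bloch vector, as in the classical
speed limit. For $T^{(2)}$, it is a difference of two distances in the
planar projection of an auxiliary trajectory. The optimality of the
two periods and the relation $T^{(2)}\geq T^{(1)}$ then come from
explicit solutions. As in \cite{DP2012}, the single-axis result is
restricted to $p_{0}\leq\epsilon^{2}/(1+\epsilon^{2})$. It would be of
interest to find an equally direct derivation of the optimal
single-axis period for larger $p_{0}$, a level of failure that no
constant uncertainty can reach.

\begin{thebibliography}{99}

\bibitem{survey}
D. Dong and I. R. Petersen, ``Quantum control theory and applications:
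A survey,'' \emph{IET Control Theory \& Applications}, vol. 4,
pp. 2651--2671, 2010.

\bibitem{DP2009}
D. Dong and I. R. Petersen, ``Sliding mode control of quantum
systems,'' \emph{New Journal of Physics}, vol. 11, 105033, 2009;
arXiv:0911.0062.

\bibitem{DP2012}
D. Dong and I. R. Petersen, ``Sliding mode control of two-level
quantum systems,'' \emph{Automatica}, vol. 48, no. 5, pp. 725--735,
2012; arXiv:1009.0558. Descriptions of this work refer to the arXiv
version.

\bibitem{notes}
D. Dong and I. R. Petersen, ``Notes on sliding mode control of
two-level quantum systems,'' \emph{Automatica}, vol. 48, no. 12,
pp. 3089--3097, 2012.

\bibitem{sampled}
D. Dong, I. R. Petersen and H. Rabitz, ``Sampled-data design for
robust control of a single qubit,'' \emph{IEEE Transactions on
Automatic Control}, vol. 58, pp. 2654--2659, 2013.

\bibitem{BM}
U. Boscain and P. Mason, ``Time minimal trajectories for a spin 1/2
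particle in a magnetic field,'' \emph{Journal of Mathematical
Physics}, vol. 47, 062101, 2006.

\bibitem{ZS}
D. V. Zhdanov and T. Seideman, ``Role of control constraints in
quantum optimal control,'' \emph{Physical Review A}, vol. 92, 052109,
2015.

\bibitem{Lin}
C. Lin \emph{et al.}, ``Time-optimal single-scalar control on a qubit
of unitary dynamics,'' \emph{Physical Review A}, vol. 111, 042602,
2025.

\bibitem{MT}
L. Mandelstam and I. Tamm, ``The uncertainty relation between energy
and time in non-relativistic quantum mechanics,'' \emph{Journal of
Physics (USSR)}, vol. 9, pp. 249--254, 1945.

\bibitem{Pfeifer}
P. Pfeifer, ``How fast can a quantum state change with time?''
\emph{Physical Review Letters}, vol. 70, pp. 3365--3368, 1993.

\bibitem{DC}
S. Deffner and S. Campbell, ``Quantum speed limits: From Heisenberg's
uncertainty principle to optimal quantum control,'' \emph{Journal of
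Physics A}, vol. 50, 453001, 2017.

\end{thebibliography}

\end{document}
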